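# A PHASE TRANSITION INSIDE THE JOINT SPECTRUM OF SYMMETRIZED AUTO-CROSS COVARIANCE MATRICES OF GAUSSIAN MOVING AVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ independent Gaussian moving averages of fixed order $q$ are observed through an unknown invertible matrix for about $T$ periods, where $N=cT+O(T^{1/2})$ and $0<c<1$. Their spectra are bounded below, and their autocorrelations are drawn from a bounded, positive, continuous density, so that no source is a spike. We combine the whitened symmetrized auto-cross covariance matrices of the smoothly periodized sample with anticommuting matrices, and find the exact limiting overlap between a given source and the near-null vectors of the result. Optimizing over the lag weights gives a variational formula for a critical ratio $c_*$, which is zero for $q\le2$ and lies in $(0,1)$ for $q\ge3$. The best overlap in this class is positive if and only if $c<c_*$, and it vanishes linearly at $c_*$. For $q\ge3$, three or more lags and small $c$, the joint pseudospectrum breaks into islands attached to individual sources, and we find their limiting distribution. When $q\ge3$ and the autocorrelations are spread evenly over a small set, no method finds a source once $c$ exceeds a constant multiple of $c_*$.

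*AMS subject classifications:* Primary 60B20, 62H25; secondary 62M10, 15A66.

*Keywords and phrases:* Auto-cross covariance, Blind source separation, Clifford spectrum, Dynamic factor model, Eigenvector localization, Phase transition.

## 1. Introduction.

The eigenvalues of sample autocovariance matrices are well understood when the dimension $N$ and the sample size $T$ grow in proportion. For white noise, Jin, Wang, Bai, Nair and Harding (2014) found the limiting spectral distribution (LSD) of the symmetrized auto-cross covariance matrix $\mathbf M_\tau$ at a fixed lag $\tau$. Wang et al. (2015) located its extreme eigenvalues. Bai, Wang, Xue and Harding (2015) then used outlying eigenvalues to find the order of a dynamic factor model with finitely many factors. Liu, Aue and Paul (2015) extended the LSD to linear processes with simultaneously diagonalizable coefficients, and Bhattacharjee and Bose (2016) treated polynomials in several autocovariance matrices.

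For a factor separated from the rest of the population, the basic phenomenon is the transition of Baik, Ben Arous and Péché (2005). Beyond a critical strength an eigenvalue leaves the bulk, and its eigenvector has an explicit positive overlap with the factor; see Paul (2007) and Benaych-Georges and Nadakuditi (2011). Lee and Schnelli (2016) found partially localized eigenvectors without a macroscopic gap, at the edge of the spectrum of certain deformed Wigner matrices.

When there are as many factors as series, recovering them is the problem of blind source separation. The standard method jointly diagonalizes several matrices $\mathbf M_\tau$ (Belouchrani et al., 1997). Miettinen et al. (2014) give its theory in fixed dimension, and He and Kressner (2022) study random linear combinations of nearly commuting matrices. In a spatial model, Zhang, Hao and Yao (2022) identify individual sources under an eigengap condition which requires $N=o(T^{1/3})$. Closest to our problem is the work of Bi et al. (2026) on sources observed in several environments. There the order of the required sample size falls from quadratic to linear in the dimension, with a third independent direction of variation removing the last logarithm. The special role of the number three is thus known at the level of rates.

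We seek the exact behavior at a fixed ratio $c$. We show that a source in the interior of the population undergoes a transition of the Baik–Ben Arous–Péché type, and we compute its overlap and critical ratio.

Our notion of joint spectrum is the Clifford pseudospectrum, defined through the spectral localizer; see Kisil (1996) and Loring (2015). The mechanism has a counterpart in physics: Fradkin (1986) predicted that a Dirac point survives weak disorder in more than two dimensions.

### 1.1. Motivation and Main Results.

Consider the model
$$\mathbf R_t=\boldsymbol\Lambda\mathbf s_t,\qquad t=1,\dots,T+\ell,\qquad \ell=\lceil T^{3/4}\rceil ,$$
where $\boldsymbol\Lambda$ is an unknown invertible $N\times N$ matrix. The $j$th coordinate of $\mathbf s_t$, called source $j$, is a moving average of order $q$ with variance one and autocorrelations $\theta_j\in\mathbb R^q$. Its spectral density is $f_{\theta_j}$, where
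$$f_\vartheta(\omega)=1+2\sum_{\tau=1}^q\vartheta_\tau\cos\tau\omega .$$
This is a dynamic factor model with $N$ factors and lag $q$, whose loading matrices are $\boldsymbol\Lambda$ times diagonal matrices.

To remove end effects, put
$$\tilde{\mathbf R}_t=\sin\Big(\frac{\pi t}{2\ell}\Big)\mathbf R_t+\cos\Big(\frac{\pi t}{2\ell}\Big)\mathbf R_{T+t}\quad(1\le t\le\ell),\qquad \tilde{\mathbf R}_t=\mathbf R_t\quad(\ell<t\le T).$$
With indices taken modulo $T$, define
$$\mathbf M_\tau=\frac1{2T}\sum_{t=1}^T(\tilde{\mathbf R}_t\tilde{\mathbf R}_{t+\tau}'+\tilde{\mathbf R}_{t+\tau}\tilde{\mathbf R}_t'),\qquad \mathbf B_\tau=\mathbf M_0^{-1/2}\mathbf M_\tau\mathbf M_0^{-1/2}.$$

Fix $K\ge1$ and anticommuting real symmetric $p\times p$ matrices $\Gamma_1,\dots,\Gamma_K$ with $\Gamma_i^2=\mathbf I$; one may take $p=2^K$. For $u\in\mathbb R^K$ write $\Gamma(u)=\sum u_i\Gamma_i$ and $u^{-1}=u/|u|^2$. Then $\Gamma(u)^2=|u|^2\mathbf I$ and $\Gamma(u)^{-1}=\Gamma(u^{-1})$.

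A *weight* is a Lipschitz function $a:[0,\pi]\to\mathbb R^K$ with finitely many zeros. Its cosine series $\sum_{\tau\ge0}\hat a_\tau\cos\tau\omega$ converges absolutely, and its *localizer* is
$$\mathbf L(a)=\sum_{\tau\ge0}\mathbf B_\tau\otimes\Gamma(\hat a_\tau).$$
A *family* consists of weights $a_x$, indexed by a compact set $\mathcal X$ in a Euclidean space, such that $a_x(\omega)$ is Lipschitz in $(x,\omega)$. The *standard family* is $a_x=\varphi-x$, where $\varphi(\omega)=(\cos\omega,\dots,\cos K\omega)$ and $|x|\le\sqrt K+1$. For this family,
$$\mathbf L(a_x)=\sum_{\tau=1}^K(\mathbf B_\tau-x_\tau\mathbf I)\otimes\Gamma_\tau .$$

Let $\varepsilon_T=T^{-0.35}$, and let $\mathcal N(x)$ be spanned by the eigenvectors of $\mathbf L(a_x)$ with eigenvalues in $[-\varepsilon_T,\varepsilon_T]$. The *joint pseudospectrum* is
$$\mathcal S=\{x\in\mathcal X:\mathcal N(x)\ne\{0\}\}.$$
The *overlap* of a nonzero $\mathbf w\in\mathbb R^N\otimes\mathbb R^p$ with source $j$ is
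$$O_j(\mathbf w)=\frac{|\mathbf v_j|^2}{|\mathbf v|^2},\qquad \mathbf v=(\mathbf v_1,\dots,\mathbf v_N)=(\boldsymbol\Lambda'\mathbf M_0^{-1/2}\otimes\mathbf I_p)\mathbf w. \tag{1.1}$$
The vector $\mathbf w$ specifies $p$ linear combinations of the observed series, and $O_j$ is the fraction of their total population variance due to source $j$. In particular, one of them has squared correlation at least $O_j$ with that source.

We next describe the limit. Write $\langle g\rangle=\pi^{-1}\int_0^\pi g$, and introduce the column vectors
$$\bar\vartheta=(1,\vartheta),\qquad b=(1,2\cos\omega,\dots,2\cos q\omega),\qquad e_0=(1,0,\dots,0).$$
For a Lipschitz function $r:[0,\pi]\to\mathbb R^K$, put $z(\vartheta)=\langle f_\vartheta r\rangle$. This is affine in $\vartheta$. Let $\nu$ be the distribution of the autocorrelations, and call $r$ *admissible* if $\int|z|^{-2}d\nu<\infty$. In that case set
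$$\mathbf U=\int\frac{\bar\vartheta\bar\vartheta'}{|z(\vartheta)|^2}\,\nu(d\vartheta),\qquad \mathbf V=\langle|r|^2bb'\rangle,\qquad \lambda(r)=\lambda_{\max}(\mathbf V\mathbf U).$$
If $c\lambda(r)<1$, define
$$t_r(\vartheta)=\bar\vartheta'(\mathbf I-c\mathbf V\mathbf U)^{-1}e_0. \tag{1.2}$$
An admissible $r$ is a *stable solution* for the weight $a$ if $c\lambda(r)<1$ and
$$r(\omega)^{-1}=a(\omega)^{-1}+h(\omega),\qquad h(\omega)=c\int f_\vartheta(\omega)z(\vartheta)^{-1}\nu(d\vartheta), \tag{1.3}$$
with $r=0$ at the zeros of $a$. A weight has at most one stable solution (Lemma B.3). Define
$$\alpha(\theta,a)=\begin{cases}1/t_r(\theta),&\text{if $a$ has a stable solution $r$ with } z(\theta)=0,\\ 0,&\text{otherwise.}\end{cases}$$

**THEOREM 1.1.** *Assume:*

(a) *$q$ is fixed, $\Theta\subset\mathbb R^q$ is open, and $f_\vartheta\ge1/B$ for all $\vartheta\in\Theta$. The law $\nu$ has a bounded, continuous and positive density on $\Theta$, and $\nu(\Theta)=1$.*

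(b) *$\theta_1=\theta\in\Theta$ is fixed, and $\theta_2,\dots,\theta_N$ are independent with law $\nu$. Given these, the sources are independent centered stationary Gaussian processes.*

(c) *$N=cT+O(T^{1/2})$, where $0<c<1$.*

(d) *$(a_x)_{x\in\mathcal X}$ is a fixed family of weights.*

*Then, with $\sup\emptyset=0$,*
$$\sup_{x\in\mathcal X}\ \sup_{0\ne\mathbf w\in\mathcal N(x)}O_1(\mathbf w)\ \longrightarrow\ \alpha(\theta):=\sup_{x\in\mathcal X}\alpha(\theta,a_x)\quad\text{in probability.} \tag{1.4}$$
*Further, if $\alpha(\theta,a_x)>0$ for a given $x$, then with probability tending to one:*

- *$\dim\mathcal N(x)=p$;*
- *all other eigenvalues of $\mathbf L(a_x)$ have modulus at least $T^{-0.34}/C$, for a constant $C$;*
- *$O_1(\mathbf w)=\alpha(\theta,a_x)+o(1)$, uniformly over nonzero $\mathbf w\in\mathcal N(x)$.*

**Remark 1.1.** If $K\le2$ or $q\le2$, then $\alpha(\theta)=0$ for every $c$, by Lemma B.3(iii). In particular, no eigenvector of a single $\mathbf B_\tau$ keeps a positive overlap with source 1, however small $c$ is.

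To treat all sources at once we need uniform bounds. Call a family *regular* if each $a_x$ has a stable solution $r_x$, the function $t_x=t_{r_x}$ depends continuously on $x$, and for some constant $B_1$ and some Lipschitz map $\chi$ on $\Theta$,
$$\|r_x\|_\infty+\operatorname{Lip}(r_x)\le B_1,\qquad t_x\le B_1,\qquad \nu(|z_x|\le s)\le B_1s^3\quad(s>0), \tag{1.5}$$
$$B_1^{-1}|x-\chi(\vartheta)|\le|z_x(\vartheta)|\le B_1|x-\chi(\vartheta)|. \tag{1.6}$$

When the weights are optimized, the nonlinear equation (1.3) disappears. Let $\mathcal R_\theta$ be the set of admissible $r$, for all $K$, with $\langle f_\theta r\rangle=0$. Define
$$c_*(\theta)=\sup_{r\in\mathcal R_\theta}\frac1{\lambda(r)},\qquad \alpha_*(\theta,c)=\sup_{r\in\mathcal R_\theta,\ c\lambda(r)<1}\frac1{t_r(\theta)}.$$

**THEOREM 1.2.** *Assume* (a)*, and let $\theta\in\Theta$ and $0<c<1$.*

(i) *Every family has $\alpha(\theta)\le\alpha_*(\theta,c)$. If $c<c_*(\theta)$ and $\delta>0$, some regular family has $\alpha(\vartheta)\ge\alpha_*(\theta,c)-\delta$ for all $\vartheta$ in a neighborhood of $\theta$.*

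(ii) *If $c\ge c_*(\theta)$, then $\alpha_*(\theta,c)=0$. Otherwise, with $C=C(B,q)$,*
$$C^{-1}\big(1-c/c_*(\theta)\big)\le\alpha_*(\theta,c)\le C\big(1-c/c_*(\theta)\big).$$

(iii) *$c_*(\theta)=0$ if $q\le2$, and $0<c_*(\theta)<1$ if $q\ge3$.*

**Remark 1.2.** Let $q\ge3$, and let $\nu$ be uniform on the ball of radius $\delta$ about the origin. Section 3.4 shows that the white source at the center has
$$c_*(0)=\frac{2(q-2)}{q^2}\,\delta^2\,(1+O(\delta)).$$

**THEOREM 1.3.** *Assume* (a)–(d)*, and let the family be regular. Let $D_j$ be the ball of radius $C\varepsilon_T$ about $\chi(\theta_j)$, for a sufficiently large constant $C$. With probability tending to one,*
$$\{\chi(\theta_1),\dots,\chi(\theta_N)\}\cap\mathcal X\ \subset\ \mathcal S\ \subset\ \bigcup_jD_j .$$
*On the same event, all but $o(N)$ of the balls meeting $\mathcal X$ are at distance at least $T^{-0.34}/2$ from every other ball. For such a ball,*
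$$O_j(\mathbf w)=1/t_x(\theta_j)+o(1),$$
*uniformly in $j$, $x\in\mathcal S\cap D_j$ and nonzero $\mathbf w\in\mathcal N(x)$.*

*If $\min(K,q)\ge3$, there is $c_0=c_0(\nu,K)>0$ such that the standard family is regular for $c<c_0$. For this family $\chi(\Theta)\subset\mathcal X$ and $t_x=1+O(c)$, and the centers of the islands have the limiting distribution $\nu\circ\chi^{-1}$.*

For a regular family, a search over a $T^{-1}$-net of $\mathcal X$ finds every island centered in $\mathcal X$, in polynomial time. Our last result shows that a phase of zero overlap exists for all methods.

**THEOREM 1.4.** *Assume* (a)–(c)*, and let $\Theta$ have diameter at most $\delta$. There is $C_0=C_0(B,q)$ with the following properties.*

(i) *Let $c\ge C_0\delta^2$, and let $\boldsymbol\Lambda$ be Haar distributed on $SO(N)$, independently of the sources and their parameters. For any list of $e^{o(N)}$ unit vectors computed from the observations and $\theta_1,\dots,\theta_N$, the maximum of $|(\boldsymbol\Lambda'w)_j|$ over all $j$ and all $w$ in the list tends to zero in probability.*

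(ii) *If $q\ge3$ and the density of $\nu$ is at most $B\delta^{-q}$, then $c_*(\theta)\ge\delta^2/C_0$.*

**Remark 1.3.** The ratio $c_*$ is exact for the class of localizers. We do not claim that it is the exact threshold for arbitrary estimators; Theorem 1.4 compares the two only up to a constant. The weights in Theorem 1.2(i) depend on $\nu$, $c$ and the neighborhood to be searched. The standard family uses no such knowledge.

Section 2 reduces the model to a matrix with independent entries, and Section 3 proves the theorems. Appendix A justifies the reduction. Appendix B contains the technical lemmas.

## 2. Periodization, Diagonalization and Whitening.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-D})$ for every $D$.

Let $\omega_1,\dots,\omega_T\in[0,\pi]$ be the frequencies of the real Fourier basis of $\mathbb R^T$. Given the $\theta_j$, let $\mathbf Y$ be a $T\times N$ matrix with independent centered Gaussian entries $Y_{kj}$ of variance
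$$S_{jk}=f_{\theta_j}(\omega_k)/T .$$
Denote its rows by $\mathbf y_k'$, and put
$$\mathbf H(a)=\sum_{k=1}^T\mathbf y_k\mathbf y_k'\otimes\Gamma(a(\omega_k)).$$
We may couple $\mathbf Y$ with the data so that, w.o.p., $\|\mathbf Y\|\le C$ and
$$\begin{gathered}C^{-1}|\mathbf w|\le|\mathbf v|\le C|\mathbf w|,\\ |\mathbf L(a_x)\mathbf w|\le C|\mathbf H(a_x)\mathbf v|+\frac CT|\mathbf v|,\qquad |\mathbf H(a_x)\mathbf v|\le C|\mathbf L(a_x)\mathbf w|+\frac CT|\mathbf v|\end{gathered} \tag{2.1}$$
for all $x$ and all $\mathbf w,\mathbf v$ related by (1.1). This is verified in Appendix A.

## 3. Derivation of the Phase Transition.

### 3.1. Notation.

The letter $C$ denotes constants independent of $T$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A scalar matrix such as $\mathbf Y$ acts on block vectors as $\mathbf Y\otimes\mathbf I_p$. We use the identity
$$|u^{-1}-\tilde u^{-1}|=\frac{|u-\tilde u|}{|u||\tilde u|}. \tag{3.1}$$
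Frequencies with $a(\omega_k)=0$ contribute nothing to $\mathbf H(a)$ and are deleted. The matrix
$$\mathcal L=\begin{pmatrix}0&\mathbf Y'\\ \mathbf Y&-\operatorname{diag}\,\Gamma(a(\omega_k)^{-1})\end{pmatrix}$$
is indexed by sources $j$ and frequencies $k$. Its Schur complement on the sources is $\mathbf H=\mathbf H(a)$.

### 3.2. The spectrum near zero.

**PROPOSITION 3.1.** *Let $a$ have a stable solution $r$ satisfying* (1.5)*. Put $t=t_r$, $z_j=z(\theta_j)$ and $F=\{j:|z_j|<T^{-0.24}\}$. Then w.o.p. there is a linear map $\Psi:\mathbb R^F\otimes\mathbb R^p\to\mathbb R^N\otimes\mathbb R^p$ with the following properties.*

*We have $(\Psi\mathbf u)_F=\mathbf u$. The rows of $\mathbf H\Psi$ outside $F$ vanish, and those in $F$ form a symmetric matrix $\mathbf Z$. Moreover,*
$$\|\mathbf Z-\operatorname{diag}\Gamma(z_j)\|\le CT^{-0.36},\qquad \|\Psi'\Psi-\operatorname{diag}(t(\theta_j)\mathbf I_p)\|=o(1), \tag{3.2}$$
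$$|\mathbf v-\Psi\mathbf v_F|\le CT^{0.24}|\mathbf H\mathbf v|\quad\text{for all }\mathbf v. \tag{3.3}$$
*All estimates are uniform over weights with the same $B_1$.*

PROOF. Let $E$ be the set of sources outside $F$. By (1.5),
$$\int_{|z|<s}|z|^{-1}d\nu\le Cs^2,\qquad \int_{|z|<s}|z|^{-2}d\nu\le Cs.$$
Bernstein's inequality and (c) therefore give, w.o.p., $|F|\le CT^{0.28}$ and
$$\max_k\Big|\sum_{j\in E}S_{jk}z_j^{-1}-h(\omega_k)\Big|\le CT^{-0.48},\qquad \mathbf U_T:=\frac1T\sum_{j\in E}\frac{\bar\theta_j\bar\theta_j'}{|z_j|^2}=c\mathbf U+o(1).$$
The fixed source $j=1$ does not affect these bounds. Since $r$ is Lipschitz,
$$\sum_kS_{jk}r(\omega_k)=z_j+O(T^{-1}),\qquad \mathbf V_T:=\frac1T\sum_k(|r|^2bb')(\omega_k)=\mathbf V+O(T^{-1}).$$
Condition on parameters $\theta_j$ with these properties.

We apply Lemma B.2 to the matrix obtained from $\mathcal L$ by deleting the sources in $F$. Take
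$$m_j=\Gamma(z_j^{-1}),\quad \sigma_j=-\Gamma(z_j),\qquad m_k=-\Gamma(r(\omega_k)),\quad\sigma_k=\Gamma(h(\omega_k)).$$
By (1.3), the diagonal blocks of this matrix are $m^{-1}+\sigma$.

Only hypothesis (B.2) remains to be checked. The matrix $\mathbf F$ of that lemma is bipartite and has bounded row sums. On the sources,
$$(\mathbf F^{2n}\mathbf 1)_j=\bar\theta_j'(\mathbf V_T\mathbf U_T)^ne_0.$$
By Lemma B.3(i), $c\mathbf V\mathbf U$ contracts the norm $\xi\mapsto\sup_\Theta|\bar\vartheta'\xi|/t(\vartheta)$ by the factor $1-1/B_1$. This norm is uniformly equivalent to the Euclidean norm. The powers of $\mathbf V_T\mathbf U_T$ therefore decay geometrically, which gives (B.2).

Let $\mathbf G$ be the inverse supplied by Lemma B.2. Use the subscript $\Omega$ for the frequencies, and define
$$\Psi=\begin{pmatrix}\mathbf I\\-\mathbf G_{E\Omega}\mathbf Y_F\end{pmatrix},\qquad \mathbf Z=-\mathbf Y_F'\mathbf G_{\Omega\Omega}\mathbf Y_F .$$
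Block elimination gives the stated form of $\mathbf H\Psi$. It also gives $\mathbf G_{EE}=\mathbf H_{EE}^{-1}$. The vector $\mathbf v-\Psi\mathbf v_F$ is supported on $E$, where it equals $\mathbf G_{EE}(\mathbf H\mathbf v)_E$. This proves (3.3).

The columns $\mathbf Y_F$ are independent of $\mathbf G$. Given $\mathbf G$, the mean of $\mathbf Z$ is block diagonal, with blocks
$$-\sum_kS_{jk}\mathbf G_{kk}=\Gamma(z_j)+O(T^{-0.45}).$$
Since $\|\mathbf G\|\le CT^{0.24}$ and $\|\mathbf G\|_F\le CT^{1/2}$, Lemma B.1 with $s=CT^{0.28}$ bounds the fluctuation of $\mathbf Z$ by $C(T^{-0.36}+T^{-0.48})$.

Finally, apply (B.4) with $d$ the indicator of $E$. The conditional mean of $\Psi'\Psi$ has diagonal blocks
$$\Big(1+\sum_kS_{jk}|r(\omega_k)|^2\gamma_k\Big)\mathbf I_p+o(1).$$
Eliminating the frequencies from $\gamma=d+\mathbf F\gamma$ shows that the scalar in parentheses is
$$\bar\theta_j'(\mathbf I-\mathbf V_T\mathbf U_T)^{-1}e_0=t(\theta_j)+o(1).$$
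The matrix $\mathbf G_{E\Omega}'\mathbf G_{E\Omega}$ has norm $O(T^{0.48})$ and Frobenius norm $O(T^{0.74})$. Lemma B.1 thus bounds the fluctuation of $\Psi'\Psi$ by $C(T^{-0.12}+T^{-0.24})$. ∎

As $\mathbf H$ is symmetric, $\mathbf Z\mathbf v_F=\Psi'\mathbf H\mathbf v$. Hence every $\mathbf v$ with $|\mathbf H\mathbf v|\le C\varepsilon_T|\mathbf v|$ satisfies
$$|\mathbf v|^2=(1+o(1))\sum_{j\in F}t(\theta_j)|\mathbf v_j|^2,\qquad \sum_{j\in F}|z_j|^2|\mathbf v_j|^2\le C\varepsilon_T^2|\mathbf v|^2. \tag{3.4}$$

### 3.3. Proof of Theorem 1.1.

*Existence of localized vectors.* Suppose that $\alpha(\theta,a_x)>0$. By Lemma B.3, the stable solution satisfies (1.5) for some $B_1$. We have $z_1=0$ and
$$\mathrm P\Big(\min_{j\ge2}|z_j|<T^{-0.34}\Big)\le CNT^{-1.02}\to0 .$$
Work outside this event.

On the $p$-dimensional space $\Psi(e_1\otimes\mathbb R^p)$, we have $|\mathbf H\mathbf v|\le CT^{-0.36}|\mathbf v|$. The space $\{\mathbf v_1=0\}$ has codimension $p$. On it, (3.2) gives
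$$T^{-0.34}|\mathbf v_F|\le2|\mathbf Z\mathbf v_F|\le C|\mathbf H\mathbf v|,$$
and then (3.3) gives $|\mathbf v|\le CT^{0.34}|\mathbf H\mathbf v|$. The assertions about eigenvalues follow from (2.1) and the min-max principle for singular values.

For $\mathbf w\in\mathcal N(x)$, (3.4) gives $|\mathbf v|^2=(t(\theta)+o(1))|\mathbf v_1|^2$. This proves the second part of the theorem and the lower bound in (1.4).

*Upper bound.* Put the models for all $T$ on one probability space. By the Borel–Cantelli lemma, we may assume that each of the countably many overwhelming events used below holds for all large $T$. We may also assume that the empirical law of the $\theta_j$ converges weakly to $\nu$.

Suppose that the left side of (1.4) exceeds $\beta>0$ along a subsequence. By (2.1), there are points $x_T$ in a deterministic $T^{-1}$-net of $\mathcal X$, and unit vectors $\mathbf v$, with
$$|\mathbf H(a_{x_T})\mathbf v|\to0,\qquad|\mathbf v_1|^2\ge\beta .$$
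We may assume that $x_T\to x$. Write $a=a_x$. We shall prove that $\alpha(\theta,a)\ge\beta$.

*Step 1: regularization.* Fix $\eta\in\{1,1/2,1/3,\dots\}$. Let $\mathbf D$ be diagonal, equal to $\eta$ on the sources and to $\eta^2$ on the frequencies. Consider the system
$$m_j^{-1}=-\mathrm i\eta-\sum_kS_{jk}m_k,\qquad m_k^{-1}=-\Gamma(a_{x_T}(\omega_k)^{-1})-\mathrm i\eta^2-\sum_jS_{jk}m_j .$$
For $u\in\mathbb R^K$ and $y>0$,
$$(\Gamma(u)-\mathrm iy)^{-1}=\frac{\Gamma(u)+\mathrm iy}{|u|^2+y^2},$$
which is a multiple of a unitary matrix. By Brouwer's theorem, the system has a solution whose blocks have the form $\Gamma(u)+\mathrm iy$, with $y>0$ and norm at most $\eta^{-2}$.

The scalars $y_i=-\operatorname{Im}m_i^{-1}$ satisfy $y=\mathbf D\mathbf 1+\mathbf Fy$. Hence $\sum_n\mathbf F^n\mathbf 1\le y/\eta^2\le C\eta^{-4}$. Lemma B.2 therefore applies at all net points simultaneously. It shows that $\mathbf G=(\mathcal L-\mathrm i\mathbf D)^{-1}$ satisfies $\mathbf G_{11}=m_1+o(1)$.

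Extend $\mathbf v$ to the vector
$$\mathbf u=\big(\mathbf v,\ \operatorname{diag}\Gamma(a_{x_T}(\omega_k))\,\mathbf Y\mathbf v\big),$$
so that $\mathcal L\mathbf u=(\mathbf H\mathbf v,0)$. By the Cauchy–Schwarz inequality,
$$\operatorname{Im}\mathbf G=(\mathbf D+\mathcal L\mathbf D^{-1}\mathcal L)^{-1}\succeq\frac{\mathbf u\mathbf u'}{\mathbf u'(\mathbf D+\mathcal L\mathbf D^{-1}\mathcal L)\mathbf u}.$$
Thus $\operatorname{Im}m_1\ge\beta/(\eta+C\eta^2)-o(1)$.

The sums $\sum_kS_{jk}m_k$ are affine in $\theta_j$, and the sums $\sum_jS_{jk}m_j$ are cosine polynomials of degree at most $q$ in $\omega_k$. Their coefficients are bounded for fixed $\eta$. Letting $T\to\infty$ along a further subsequence, we obtain functions $z,y$ of $\vartheta$ and $h,\psi$ of $\omega$ such that
$$\begin{aligned}z(\vartheta)&=\langle f_\vartheta r\rangle,& y(\vartheta)&=\eta+\langle f_\vartheta\mu\psi\rangle,\\ h&=c\int f_\vartheta\,\kappa z\,d\nu,&\psi&=\eta^2+c\int f_\vartheta\,\kappa y\,d\nu.\end{aligned} \tag{3.5}$$
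Here $y\ge\eta$, $\psi\ge\eta^2$, and
$$\kappa=\frac1{|z|^2+y^2},\qquad \mu=\frac1{|a^{-1}+h|^2+\psi^2},\qquad r=\mu\,(a^{-1}+h).$$
The functions $\mu$ and $r$ extend continuously by zero where $a=0$. The bound on $\operatorname{Im}m_1$ becomes $\kappa(\theta)y(\theta)\ge\beta/(\eta+C\eta^2)$. Consequently,
$$\max\{y(\theta),|z(\theta)|\}\le(\eta+C\eta^2)/\beta. \tag{3.6}$$

*Step 2: bounds as $\eta\to0$.* Put $J=\int\kappa\,d\nu$. By (3.6), $\langle\mu\psi\rangle\le C\eta$, and so $y\le C\eta$ on $\Theta$. Also $\psi\ge c\eta J/B$. Therefore
$$\langle\mu\rangle J\le C,\qquad |h|\le C_1\sqrt J,\qquad\psi\le\eta^2+C\eta J. \tag{3.7}$$
If $J\to0$ along a subsequence, then $h\to0$ uniformly. Then $\mu$ and $z$ stay bounded, which contradicts $J\to0$.

To bound $J$ from above, use Fubini's theorem in (3.5):
$$\langle r\cdot h+\mu\psi(\psi-\eta^2)\rangle=c\int\kappa\,\big(|z|^2+y(y-\eta)\big)\,d\nu\le c.$$
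Since $r\cdot(a^{-1}+h)+\mu\psi^2=1$ almost everywhere, this yields
$$\langle r\cdot a^{-1}\rangle\ge1-c-C\eta^3. \tag{3.8}$$
Suppose that $J\to\infty$. On the set where $|a|^{-1}\ge2C_1\sqrt J$, we have $|r\cdot a^{-1}|\le2$, and the measure of this set tends to zero. By $|r|^2\le\mu$ and (3.7), its complement contributes at most
$$C\big\langle\min(|a|^{-2}/J,\,4C_1^2)\big\rangle^{1/2}\to0 .$$
This contradicts (3.8). Hence $C^{-1}\le J\le C$ and $\langle\mu\rangle\le C$.

*Step 3: the limit.* Along a subsequence, the affine functions $z$ and $y/\eta$ converge to $z_0$ and $t_0$. By (3.6), $z_0(\theta)=0$ and $t_0(\theta)\le1/\beta$. Fatou's lemma gives $\int|z_0|^{-2}d\nu<\infty$.

The functions $\kappa z$ are bounded in $L^2(\nu)$ and converge to $z_0^{-1}$ almost everywhere. Thus $h$ converges uniformly to $h_0=c\int f_\vartheta z_0^{-1}d\nu$. Also $\psi\to0$ uniformly, so Fatou's lemma gives
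$$\langle|a^{-1}+h_0|^{-2}\rangle<\infty .$$
The function $a^{-1}+h_0$ has no zero: it would be Lipschitz near one, and this integral would diverge.

It follows that $r$ converges uniformly to the Lipschitz function
$$r_0=(a^{-1}+h_0)^{-1}=\frac{a+|a|^2h_0}{1+2a\cdot h_0+|a|^2|h_0|^2}, \tag{3.9}$$
and that $\mu\to|r_0|^2$. Hence $r_0$ is admissible and solves (1.3).

Substitute the equation for $\psi$ into that for $y$, divide by $\eta$, and apply Fatou's lemma once more. This gives $t_0\ge1+c\mathcal Ft_0$, where $\mathcal F$ is the operator of Lemma B.3 for $r_0$. Hence $\sum_nc^n\mathcal F^n1\le t_0$. By that lemma, $r_0$ is stable and $t_{r_0}(\theta)\le1/\beta$. Thus $\alpha(\theta,a)\ge\beta$. ∎

### 3.4. Proof of Theorem 1.2.

A stable solution with $z(\theta)=0$ belongs to $\mathcal R_\theta$. This gives the first assertion of (i).

Conversely, let $r\in\mathcal R_\theta$ satisfy $c\lambda(r)<1$. For small $\epsilon>0$, and $x$ in a small closed ball $\mathcal X\subset\mathbb R^K$ about zero, put
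$$r_x(\omega)=\big(r(\omega)-x,\ \epsilon\cos(q+1)\omega,\ \epsilon\cos(q+2)\omega\big)\in\mathbb R^{K+2}.$$
Then $z_x=(z-x,0,0)$. Lemma B.3(iii) gives $\nu(|z_x|\le s)\le Cs^3$, uniformly in $x$. By (3.1) and the Cauchy–Schwarz inequality, the function $h_x=c\int f_\vartheta z_x^{-1}d\nu$ is Lipschitz in $(x,\omega)$.

The last two coordinates of $h_x$ vanish. Those of $r_x$ never vanish together, because consecutive Chebyshev polynomials have no common root. Therefore
$$a_x=(r_x^{-1}-h_x)^{-1}$$
is a family of weights, and $r_x$ solves (1.3) for $a_x$.

By uniform integrability, $\mathbf U$ and $\mathbf V$ are continuous in $(x,\epsilon)$. If $\epsilon$ and $\mathcal X$ are small enough, the solutions are stable and $t_x$ is as close to $t_r$ as we wish. The family is regular with $\chi=z$, and $\chi(\vartheta)\in\mathcal X$ for $\vartheta$ near $\theta$. Choosing $r$ nearly optimal proves (i).

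Part (ii) follows from Lemma B.3(i) on taking the supremum over $r$.

For (iii), Lemma B.3(iii) shows that $\mathcal R_\theta$ is empty when $q\le2$. When $q\ge3$, it contains $r=\varphi-\theta$ with $K=q$, for which $z(\vartheta)=\vartheta-\theta$. Hence $c_*>0$.

It remains to prove that $c_*<1$. Let $r\in\mathcal R_\theta$ and $\varrho=1/(B(1+2q))$. Then $0\le f_\vartheta-\varrho f_\theta\le(1-\varrho^2)f_\vartheta$, so
$$|z(\vartheta)|=|\langle(f_\vartheta-\varrho f_\theta)r\rangle|\le(1-\varrho^2)\langle f_\vartheta|r|\rangle .$$
The operator $\mathcal F$ is self-adjoint on $L^2(|z|^{-2}\nu)$, in which $|z|$ is a unit vector. Thus
$$\lambda(r)\ge\Big\langle|r|^2\Big(\int\frac{f_\vartheta}{|z|}d\nu\Big)^2\Big\rangle\ge\Big(\int\frac{\langle f_\vartheta|r|\rangle}{|z|}d\nu\Big)^2\ge(1-\varrho^2)^{-2}.\qquad∎$$

To verify Remark 1.2, note that there $f_\vartheta=1+O(\delta)$. By (B.6), uniformly in $r\in\mathcal R_0$,
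$$\lambda(r)=(1+O(\delta))\,\langle|r|^2\rangle\int|z|^{-2}d\nu .$$
Write $z(\vartheta)=\mathbf P\vartheta$. Bessel's inequality gives $\langle|r|^2\rangle\ge\|\mathbf P\|_F^2/2$. Jensen's inequality on spheres gives
$$\int|z|^{-2}d\nu\ge\frac q{\|\mathbf P\|_F^2}\int|\vartheta|^{-2}d\nu=\frac{q^2}{(q-2)\delta^2\|\mathbf P\|_F^2}.$$
Both are equalities for $r=\varphi$ with $K=q$.

### 3.5. Proof of Theorem 1.3.

Proposition 3.1 holds simultaneously at all points of a $T^{-1}$-net of $\mathcal X$. Moving $x$ to the nearest net point changes $\mathbf H(a_x)$ by $O(T^{-1})$ and $t_x$ by $o(1)$.

Suppose that $x=\chi(\theta_j)\in\mathcal X$. At the nearest net point, (1.6) gives $|z_j|\le C/T$. The vectors in $\Psi(e_j\otimes\mathbb R^p)$ then satisfy $|\mathbf H\mathbf v|\le CT^{-0.36}|\mathbf v|$. By (2.1), both $x$ and the net point lie in $\mathcal S$.

Conversely, let $x\in\mathcal S$. By (3.4), some $j$ has $|z_j|\le C\varepsilon_T$ at the nearest net point. By (1.6), $x\in D_j$.

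Suppose that $D_j$ meets $\mathcal X$, and apply (1.5) and (1.6) at a point of the intersection. Given $\theta_j$, the probability that another random center lies within $T^{-0.34}$ of $\chi(\theta_j)$ is $O(NT^{-1.02})=o(1)$. The same estimate bounds the expected number of such balls whose centers are that close to the fixed center $\chi(\theta_1)$. By Markov's inequality, all but $o(N)$ of the balls meeting $\mathcal X$ are separated as claimed.

Near a separated ball $D_j$, every other source $i$ has $|z_i|\ge T^{-0.34}/C$. The overlap formula now follows from (3.4).

It remains to treat the standard family. The linear map $\rho(\vartheta)=\langle f_\vartheta\varphi\rangle$ has $\min(K,q)\ge3$ singular values equal to one. We seek $z=\rho-x+\zeta$, with $\zeta$ in a fixed small closed ball of affine maps. On this ball, the linear part of $z$ has third singular value at least $1/2$. Thus $\nu(|z|\le s)\le Cs^3$.

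Define $h$ from $z$ by (1.3), and define $r$ from $a_x$ and $h$ by (3.9). By (3.1), the size of $h$ and its Lipschitz constant in $(x,\zeta,\omega)$ are $O(c)$. For small $c$, the same holds for $r-a_x$. The map
$$\zeta\longmapsto\big(\vartheta\mapsto\langle f_\vartheta(r-a_x)\rangle\big)$$
is therefore a contraction of the ball. Its fixed point $\zeta_x$ gives a solution of (1.3), and has size $O(c)$ and Lipschitz constant $O(c)$ in $x$.

Since $\lambda(r_x)\le C$, this solution is stable for small $c$, with $t_x=1+O(c)$. Continuity of $t_x$ follows from uniform integrability.

Finally, let $\chi(\vartheta)$ be the fixed point of the contraction $x\mapsto\rho(\vartheta)+\zeta_x(\vartheta)$ of $\mathcal X$. It is Lipschitz in $\vartheta$, and
$$z_x(\vartheta)=\chi(\vartheta)-x+\zeta_x(\vartheta)-\zeta_{\chi(\vartheta)}(\vartheta).$$
This gives (1.6). The law of large numbers gives the limiting distribution of the centers. ∎

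### 3.6. Proof of Theorem 1.4.

For (ii), take $r=\varphi-\theta$ with $K=q$. By (B.6),
$$\lambda(r)\le C\int|\vartheta-\theta|^{-2}d\nu\le C\delta^{-2}.$$

For (i), condition on the $\theta_j$. Let $\mathbf X$ be the $N\times(T+\ell)$ data matrix, and let $\Sigma_j$ be the covariance matrix of source $j$. The posterior density of $\boldsymbol\Lambda$ with respect to Haar measure is proportional to $e^{-\Phi}$, where
$$\Phi(\mathbf O)=\frac12\sum_j(\mathbf O'\mathbf X\Sigma_j^{-1}\mathbf X'\mathbf O)_{jj}.$$
The difference $\Sigma_j-\Sigma_1$ is linear in $\theta_j-\theta_1$, with coefficient matrices of norm at most 2. Since $\delta^2<1/C_0$, we may expand $\Sigma_j^{-1}$ in a Neumann series about $\Sigma_1^{-1}$. Up to an additive constant,
$$\Phi(\mathbf O)=\frac12\sum_{n\ge1}\ \sum_{I\in\{1,\dots,q\}^n}\operatorname{tr}(\mathbf O'\mathbf X\mathbf Q_I\mathbf X'\mathbf O\,\Delta_I).$$
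Here $\|\mathbf Q_I\|\le B(2B)^n$, and $\Delta_I$ is diagonal with $\|\Delta_I\|\le\delta^n$.

By Lemma B.1, w.o.p. $\|\mathbf X\|^2\le CT$. For $n=1$, the same lemma gives
$$\|\mathbf X\mathbf Q_I\mathbf X'-\operatorname{tr}(\mathbf Q_I\Sigma_1)\mathbf I\|\le CT(\sqrt c+\delta).$$
Subtracting these multiples of the identity changes $\Phi$ only by a constant.

Along a geodesic $\mathbf Oe^{s\Xi}$, the second derivative of $\operatorname{tr}(\mathbf O'\mathbf P\mathbf O\Delta)$ is at most $4\|\mathbf P\|\|\Delta\|\|\Xi\|_F^2$ in modulus. For large $C_0$ it follows that
$$\operatorname{Hess}\Phi\ge-CT(\delta\sqrt c+\delta^2)\ge-N/16 .$$

We now use the Bakry–Émery criterion; see Bakry and Émery (1985) and Anderson, Guionnet and Zeitouni (2010, Section 4.4). If $\operatorname{Ric}+\operatorname{Hess}\Phi\ge\kappa>0$ on a compact connected manifold, then under the probability measure proportional to $e^{-\Phi}$, a 1-Lipschitz function deviates from its mean by $s$ with probability at most $2e^{-\kappa s^2/2}$. In the Frobenius metric, $SO(N)$ has Ricci curvature $(N-2)/4$. We may thus take $\kappa=N/8$.

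For a unit vector $w$, the function $\mathbf O\mapsto(\mathbf O'w)_j$ is 1-Lipschitz. Its posterior mean is zero, because $\Phi$ is invariant under changing the signs of two columns. A union bound over $j$ and the list completes the proof. ∎

## APPENDIX A: JUSTIFICATION OF PERIODIZATION, DIAGONALIZATION AND WHITENING

Let $\tilde\Sigma_j$ be the covariance matrix of the periodized source $j$. Let $\Sigma_j^\circ$ be the symmetric circulant matrix with the same autocorrelations.

For large $T$, both matrices vanish at circular distance greater than $q$. Within this band, each entry of $\tilde\Sigma_j$ is the corresponding entry of $\Sigma_j^\circ$ times $\cos(\pi u/2\ell)$, for some integer $|u|\le q$. Hence
$$\|\tilde\Sigma_j-\Sigma_j^\circ\|\le C\ell^{-2}\le CT^{-3/2}.$$
Since $\Sigma_j^\circ\succeq\mathbf I/B$, the square roots obey the same bound.

Write the periodized source as $\tilde\Sigma_j^{1/2}\xi_j$, with independent standard Gaussian vectors $\xi_j$. Let $\tilde{\mathbf Y}$ and $\mathbf Y$ have columns $T^{-1/2}\tilde\Sigma_j^{1/2}\xi_j$ and $T^{-1/2}(\Sigma_j^\circ)^{1/2}\xi_j$, expressed in the real Fourier basis. This basis diagonalizes every symmetric circulant matrix. Thus $\mathbf Y$ has the law stated in Section 2, and w.o.p.
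$$\|\tilde{\mathbf Y}-\mathbf Y\|_F\le C/T.$$

Lemma B.1 gives $\|\mathbf Y\|\le C$. For a fixed unit vector $u$, the coordinates of $\mathbf Yu$ are independent Gaussian variables with variances at least $1/(BT)$. Therefore $\mathrm P(|\mathbf Yu|\le2\epsilon)\le(C\epsilon)^T$. Take a union bound over an $(\epsilon/C)$-net of the sphere, which has at most $(C'/\epsilon)^N$ points. Since $c<1$, the smallest singular value of $\mathbf Y$ is w.o.p. at least $\epsilon$, for a small constant $\epsilon>0$.

Put $\mathbf A=\boldsymbol\Lambda'\mathbf M_0^{-1/2}$. Then $\mathbf A'\tilde{\mathbf Y}'\tilde{\mathbf Y}\mathbf A=\mathbf I$, so $\mathbf A$ and its inverse are bounded. Moreover $\mathbf L(a)=\mathbf A'\tilde{\mathbf H}(a)\mathbf A$, where $\tilde{\mathbf H}$ is formed from $\tilde{\mathbf Y}$. Since $\|\tilde{\mathbf H}(a)-\mathbf H(a)\|\le C\|a\|_\infty/T$, we obtain (2.1).

## APPENDIX B: SOME TECHNICAL LEMMAS

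**LEMMA B.1.** *Let the $T\times n$ matrix $\mathbf Y$ have independent centered Gaussian columns whose covariance matrices have norm at most $C/T$. Let $\mathbf X$ be a nonrandom $Tp\times Tp$ matrix. For $s\ge n$, with probability at least $1-Ce^{-s}$,*
$$\|\mathbf Y'\mathbf X\mathbf Y-\mathrm E\mathbf Y'\mathbf X\mathbf Y\|\le C(\sqrt s\,\|\mathbf X\|_F+s\|\mathbf X\|)/T .$$

PROOF. It suffices to treat real $\mathbf X$ and $p=1$. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $\xi$, with probability at least $1-2e^{-u}$,
$$|\xi'\mathbf A\xi-\operatorname{tr}\mathbf A|\le C(\sqrt u\|\mathbf A\|_F+u\|\mathbf A\|).$$
For unit vectors $v,w$, the vectors $\mathbf Yv$ and $\mathbf Yw$ are images of one standard Gaussian vector under maps of norm at most $CT^{-1/2}$. Apply the inequality to $(\mathbf Yv)'\mathbf X\mathbf Yw$ with $u=6s$. Then take a union bound over two $1/4$-nets, each of size at most $9^n$. ∎

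The next lemma uses the following result of Bandeira, Boedihardjo and van Handel (2023, Theorem 2.10). Let $X=A_0+\sum g_iA_i$, where the $A_i$ are Hermitian $d\times d$ matrices and the $g_i$ are independent standard normal variables. Obtain $X_{\rm free}$ by replacing the $g_i$ with free standard semicircular variables. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Then, with probability at least $1-e^{-u^2}$,
$$\operatorname{sp}(X)\subset\operatorname{sp}(X_{\rm free})+C\{(v\sigma)^{1/2}(\log d)^{3/4}+vu\}[-1,1]. \tag{B.1}$$
The factorization in Step 1 below follows the idea of Lehner (1999). The continuity argument in Step 3 is standard for local laws; see Erdős and Yau (2017).

**LEMMA B.2.** *Let $\mathbf W$ be a real symmetric $n\times n$ matrix with zero diagonal. Suppose that its entries above the diagonal are independent centered Gaussian variables with variances $S_{ij}\le B_2/n$. Let each $m_i$ be a nonzero multiple of a $p\times p$ unitary matrix, with norm $|m_i|$, and put $\mathbf F=(S_{ij}|m_j|^2)$. Assume that the $m_i$ and the $p\times p$ matrices $\sigma_i$ are nonrandom and satisfy*
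$$|m_i|\le B_2n^{0.24},\qquad\sum_i|m_i|^2\le B_2n,\qquad\Big\|\sigma_i-\sum_jS_{ij}m_j\Big\|\le B_2n^{-0.45},$$
$$\sum_{k\ge0}\mathbf F^k\mathbf 1\le B_2\mathbf 1. \tag{B.2}$$
*Then w.o.p. $\mathbf G=(\operatorname{diag}(m_i^{-1}+\sigma_i)+\mathbf W)^{-1}$ exists and satisfies*
$$\|\mathbf G\|\le Cn^{0.24},\qquad\|\mathbf G\|_F^2\le Cn,\qquad\|\mathbf G_{ii}-m_i\|\le Cn^{-0.45}|m_i|^2. \tag{B.3}$$
*For nonrandom $d\in[0,1]^n$, put $\gamma=(\mathbf I-\mathbf F)^{-1}d$. Then w.o.p., uniformly in $i$,*
$$(\mathbf G^*\operatorname{diag}(d)\,\mathbf G)_{ii}=|m_i|^2(\gamma_i\mathbf I_p+o(1)). \tag{B.4}$$
*The estimates depend only on $B_2$ and $p$.*

PROOF. The vector $\mathbf t=\sum_k\mathbf F^k\mathbf 1$ satisfies $\mathbf 1\le\mathbf t\le B_2\mathbf 1$ and $\mathbf F\mathbf t\le(1-1/B_2)\mathbf t$. Thus $\mathbf F^k\mathbf 1$ decays geometrically. By considering $\max_ix_i/t_i$, we also see that, for nonnegative vectors $x$,
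$$x\le(1+o(1))(\mathbf Fx+\epsilon\mathbf 1)\quad\Longrightarrow\quad x\le C\epsilon\mathbf 1. \tag{B.5}$$

For $0\le s\le1$, put
$$\mathbf A_s=\operatorname{diag}(m_i^{-1}+s^2\sigma_i)+s\mathbf W.$$
During the proof, $\mathbf G$ denotes its inverse. We write $\mathbf G^{(i)}$ for the inverse of the minor without index $i$, padded with zeros.

*Step 1: the operator norm.* Let $l_{ij}$, $i<j$, be the creation operators on a full Fock space, and set
$$\mathbf C=s\sum_{i<j}S_{ij}^{1/2}(e_ie_j'+e_je_i')\otimes\mathbf I_p\otimes l_{ij}.$$
The free version of $s\mathbf W$ is $\mathbf C+\mathbf C^*$. For block diagonal matrices,
$$\mathbf C^*\operatorname{diag}(X_j)\,\mathbf C=s^2\operatorname{diag}\Big(\sum_jS_{ij}X_j\Big).$$
Write $\mathbf m=\operatorname{diag}(m_i)$. Up to an error of norm $O(n^{-0.45})$, the free version of $\mathbf A_s$ is therefore
$$(\mathbf I+\mathbf C^*\mathbf m)\,\mathbf m^{-1}(\mathbf I+\mathbf m\mathbf C).$$
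The same identity gives
$$\|(\mathbf m\mathbf C)^k\|^2=\|(\mathbf C^*\mathbf m)^k\|^2=s^{2k}\|\mathbf F^k\mathbf 1\|_\infty .$$
Both outer factors thus have bounded inverses, given by Neumann series. Hence the free version of $\mathbf A_s$ has an inverse of norm at most $Cn^{0.24}$.

Apply (B.1) to the Hermitian dilation of $\mathbf A_s$, with $\sigma\le C$, $v\le Cn^{-1/2}$ and $u=\log n$. The error there is $o(n^{-0.24})$, so $\|\mathbf G\|\le Cn^{0.24}$ w.o.p.

Deleting one index changes $\sum_jS_{ij}m_j$ by $O(n^{-0.76})$ and preserves (B.2). The same bound therefore holds for each $\mathbf G^{(i)}$. A net of mesh $n^{-10}$ makes these bounds simultaneous in $s$. The inverses then have Lipschitz constants $O(n)$ in $s$, so the quadratic form estimates below also hold for all $s$ at once.

*Step 2: second moments.* Put
$$\delta_i=\|\mathbf G_{ii}-m_i\|/|m_i|^2,$$
and suppose that $\max_i\delta_i\le n^{-1/3}$. Then $\mathbf G_{ii}=m_i+o(|m_i|)$.

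Let $\mathbf Q=\mathbf G^*\operatorname{diag}(d)\mathbf G$, and define $\mathbf Q^{(i)}$ in the same way from $\mathbf G^{(i)}$. For $j\ne i$ we have $\mathbf G_{ji}=-s\sum_l\mathbf G^{(i)}_{jl}W_{li}\mathbf G_{ii}$. Hence
$$\mathbf Q_{ii}=\mathbf G_{ii}^*\Big(d_i+s^2\sum_{j,l}W_{ij}\mathbf Q^{(i)}_{jl}W_{li}\Big)\mathbf G_{ii}.$$
Step 1 gives $\|\mathbf Q^{(i)}\|\le Cn^{0.48}$, and thus $\|\mathbf Q^{(i)}\|_F\le Cn^{0.98}$. By Lemma B.1, the double sum is $\sum_jS_{ij}\mathbf Q^{(i)}_{jj}+o(1)$.

The difference $\mathbf Q-\mathbf Q^{(i)}$ has rank at most $2p$ and norm at most $Cn^{0.48}$. Dropping the superscript therefore costs $O(n^{-0.52})$, and
$$\mathbf Q_{ii}=\mathbf G_{ii}^*\Big(d_i+s^2\sum_jS_{ij}\mathbf Q_{jj}+o(1)\Big)\mathbf G_{ii}.$$
By (B.5), $\|\mathbf Q_{ii}\|\le C|m_i|^2$. Taking $d=\mathbf 1$ gives $\|\mathbf G\|_F^2\le Cn$. Since $\mathbf G-\mathbf G^{(i)}$ has rank at most $p$, we also have $\|\mathbf G^{(i)}\|_F^2\le Cn$.

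When $s=1$, subtract $\gamma=d+\mathbf F\gamma$ and use that $m_i/|m_i|$ is unitary. The numbers $x_i=\|\mathbf Q_{ii}/|m_i|^2-\gamma_i\mathbf I_p\|$ then satisfy $x\le\mathbf Fx+o(1)\mathbf 1$. By (B.5), this proves (B.4) under the assumption on $\delta_i$.

*Step 3: the diagonal.* Keep the same assumption. Schur's formula, Lemma B.1 and the Frobenius bound of Step 2 give
$$\begin{aligned}\mathbf G_{ii}^{-1}&=m_i^{-1}+s^2\sigma_i-s^2\sum_{j,l}W_{ij}\mathbf G^{(i)}_{jl}W_{li}\\&=m_i^{-1}-s^2\sum_jS_{ij}(\mathbf G_{jj}-m_j)+O(n^{-0.45}).\end{aligned}$$
Since $\mathbf G_{ii}-m_i=\mathbf G_{ii}(m_i^{-1}-\mathbf G_{ii}^{-1})m_i$, we obtain
$$\delta\le(1+o(1))(\mathbf F\delta+Cn^{-0.45}\mathbf 1).$$
By (B.5), $\max_i\delta_i\le Cn^{-0.45}$. This maximum is continuous in $s$ and vanishes at $s=0$, so it can never reach $n^{-1/3}$. The assumption therefore holds up to $s=1$. ∎

**LEMMA B.3.** *Assume* (a)*. For admissible $r$, define on bounded measurable functions on $\Theta$ the operator*
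$$(\mathcal Fg)(\vartheta)=\int\frac{\langle f_\vartheta f_\xi|r|^2\rangle}{|z(\xi)|^2}\,g(\xi)\,\nu(d\xi).$$

(i) *The sum $\sum_{n\ge0}c^n\mathcal F^n1$ is bounded if and only if $c\lambda(r)<1$. It then equals $t_r$, so that $t_r=1+c\mathcal Ft_r$. With $C=C(B,q)$,*
$$C^{-1}\le(1-c\lambda(r))\,t_r\le C .$$

(ii) *A weight has at most one stable solution.*

(iii) *If $z(\theta)=0$ for some $\theta\in\Theta$, then the linear part of $z$ has rank at least three. Moreover, $\nu(|z-x|\le s)\le Cs^3$ for all $x$ and $s>0$, with $C$ depending on $r$ and $\nu$.*

PROOF. (i) The operator $\mathcal F$ maps into the affine functions, and it acts on their coefficients as $\mathbf V\mathbf U$. Its spectral radius is therefore $\lambda(r)$. As $\mathcal F$ is positive,
$$\inf_\Theta\mathcal F^n1\le\lambda(r)^n\le\sup_\Theta\mathcal F^n1. \tag{B.6}$$
Since $1/B\le f_\vartheta\le1+2q$, the supremum is at most $B(1+2q)$ times the infimum. Summing over $n$ proves (i).

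(ii) Let $r$ and $\tilde r$ be stable solutions for the same weight. By (1.3) and (3.1), the function $g=|z-\tilde z|$ satisfies $g\le c\mathcal Kg$. Here the kernel of $\mathcal K$ is
$$\frac{\langle f_\vartheta f_\xi|r||\tilde r|\rangle}{|z(\xi)||\tilde z(\xi)|}.$$
The Cauchy–Schwarz inequality gives, for some $\epsilon>0$,
$$c\mathcal K\sqrt{t_rt_{\tilde r}}\le\sqrt{(t_r-1)(t_{\tilde r}-1)}\le(1-\epsilon)\sqrt{t_rt_{\tilde r}}.$$
Hence $g=0$, and (1.3) gives $r=\tilde r$.

(iii) If the rank were at most two, then $|z(\vartheta)|\le C|\mathbf P(\vartheta-\theta)|$ for an orthogonal projection $\mathbf P$ of rank at most two. The density of $\nu$ is bounded below near $\theta$, so $\int|z|^{-2}d\nu$ would diverge. Thus the rank is at least three. The last estimate follows because $\Theta$ and the density are bounded. ∎
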